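# Lifting the Curse State by State: Markov Equilibria from Offline Regression and Single-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a framework, Regression to Equilibria (R2E), that reduces learning Markov correlated and coarse correlated equilibria in general-sum Markov games to offline regression and single-agent reinforcement learning. With $m$ players and $A$ actions each, it finds an $\varepsilon$-equilibrium at the optimal rate $\varepsilon^{-2}$ without paying for the $A^m$ joint actions. To our knowledge, these are the first such guarantees for low-rank games with unknown features, for rich-observation games with an arbitrary latent game, and for independent function classes of bounded eluder dimension. The framework also sharpens the known bounds for independent linear classes. It builds on the per-context analysis and the design construction that Qin and Zhang (2026) developed for contextual bandits. We bound the incentive to deviate at each state by the regression errors at that state, and let best responses select the states on which to regress.

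## 1 Introduction and Related Work

In a Markov game, $m$ players act simultaneously in a shared environment, and each maximizes its own reward. An algorithm that treats the players as one agent must explore $A^m$ joint actions, a cost known as the *curse of multiagents*. In tabular games, V-learning avoids this cost (Jin et al., 2021b; Song et al., 2022; Mao and Başar, 2023). Daskalakis et al. (2023) showed that the equilibrium can also be taken to be Markov.

Large state spaces require function approximation, and here two questions have remained open.

- **Can the curse be broken when the representation must be learned?** For low-rank and block Markov games, the bounds of Ni et al. (2023) are polynomial in $A^m$, unless the dynamics have an additional factored structure.
- **Can Markov equilibria be learned with nonlinear per-player classes?** Cui et al. (2023), Wang et al. (2023) and Dai et al. (2024) handle linear classes. For general classes, Wang et al. obtain a non-Markov mixture that is stable only against deviations from a fixed policy class.

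The linear algorithms use nearly unbiased payoff estimates and a computable bonus that bounds the regret at each state. A general regression oracle supplies neither. Its output is biased, and it is accurate only on average over states.

Qin and Zhang (2026) work with such an oracle in contextual bandits. They bound the regret at each context by the squared errors at that context, and average only at the end. They also build an exploration distribution by repeatedly adding a poorly covered target, with a sequential extrapolation coefficient (SEC) bounding the number of additions. We use these two ideas to answer both questions positively.

- We reduce equilibrium learning to offline regression and single-agent learning (Theorem 1). The per-state bound appears only in the analysis, so the reduction needs no bonus.
- In rank-$d$ games with unknown features, $\tilde O(mAd^2H^7L/\varepsilon^2)$ episodes suffice, where $H$ is the horizon and $L$ is the entropy of the value class (Corollary 1). The dependence on $A$ and $\varepsilon$ is optimal up to logarithms.
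- We cover independent classes of bounded eluder dimension. For linear classes, the factor $m^4d^5$ of Dai et al. (2024) becomes $m^3d^4$ (Corollary 2).
- A variant makes only $\mathrm{polylog}(1/\varepsilon)$ regression calls (Theorem 2). It extends to block games with arbitrary, exponentially large latent payoff tables (Theorem 3).

Appendix A compares the bounds and credits the other tools we use.

## 2 Preliminaries

**Basic Notations.** Write $\lambda(u)=\mathbb E_{s\sim\lambda}u(s)$. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde O$ hides factors polylogarithmic in its argument and in $m,A,H,B,L,1/\varepsilon,1/\delta$, where $B$ and $L$ are defined below.

For a class $\mathcal G$, a point $z$ is *$\theta$-independent* of $z_1,\dots,z_n$ if some $e\in\mathcal G-\mathcal G$ has $\sum_j e(z_j)^2\le\theta^2$ and $|e(z)|>\theta$. The eluder dimension $\mathrm{Edim}(\mathcal G,\alpha)$ is the greatest length, over $\theta\ge\alpha$, of a sequence whose points are each $\theta$-independent of their predecessors (Russo and Van Roy, 2013).

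**Basic Assumptions.** The game has horizon $H$, a fixed initial state, and a finite but arbitrarily large state space $\mathcal S$. Player $i$ has an action set $\mathcal A_i$ of size at most $A$, and rewards in $[0,1]$ with means $r_{i,h}(s,\mathbf a)$. The transition kernels are $P_h$. The learner directs all players through complete episodes and has no simulator.

A Markov policy $\pi$ draws a possibly correlated joint action from $\pi_h(s)$, afresh at each step. We write $V_i^\pi$ and $Q^\pi_{i,h}$ for its values and $\lambda_h^\pi$ for its state distribution at layer $h$. Let
$$C=\max_h\sum_s\max_\pi\lambda_h^\pi(s)\le|\mathcal S|.$$

**Main Performance Measure: Equilibrium Gap.** Let $\Phi_i$ be a set of maps $\mathcal A_i\to\mathcal A_i$. A *deviation* $\varphi$ of player $i$ assigns a map in $\Phi_i$ to each pair $(h,s)$ and applies it to the recommended action. Call the resulting policy $\varphi\diamond\pi$, and set
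$$\mathrm{Gap}(\pi)=\max_i\max_\varphi\big(V_i^{\varphi\diamond\pi}-V_i^\pi\big).$$
Constant maps give coarse correlated equilibria (CCE), and arbitrary maps give correlated equilibria (CE). Let $|\Phi|=\max_i|\Phi_i|$.

The *per-state gap* is
$$g_{i,h}(s)=\frac1H\max_{\varphi\in\Phi_i}\mathbb E_{\mathbf a\sim\pi_h(s)}\big[Q^\pi_{i,h}(s,\varphi(a_i),\mathbf a_{-i})-Q^\pi_{i,h}(s,\mathbf a)\big]\le1.$$
By the performance difference identity, every deviation of player $i$ satisfies
$$V_i^{\varphi\diamond\pi}-V_i^\pi\le H\sum_h\lambda_h^{\varphi\diamond\pi}(g_{i,h}).\tag{1}$$

**Running Examples.**

1. *Low-rank games.* We have $P_h(s'\mid s,\mathbf a)=\langle\psi_h(s,\mathbf a),\mu_h(s')\rangle$ in $\mathbb R^d$. The learner knows finite classes $\Psi\ni\psi_h$ and $\mathcal R\ni r_{i,h}$, and knows nothing about $\mu_h$.

2. *Independent function approximation.* Player $i$ has classes $\mathcal F_{i,h}$ of functions $\mathcal S\times\mathcal A_i\to[0,(H-h+1)/H]$. For each opponent rule $\sigma$ and each $V:\mathcal S\to[0,H-h]$, the class contains $\frac1H\mathbb E_{\mathbf a_{-i}\sim\sigma(s)}[r_{i,h}+P_hV]$. At scale $\alpha$, its eluder dimension is at most $d\,\mathrm{polylog}(1/\alpha)$, and its log sup-norm covering number is at most $d'\,\mathrm{polylog}(1/\alpha)$.

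3. *Block games.* Each state $s$ is emitted from a latent state $z_h(s)\in\{1,\dots,Z\}$. The decoder $z_h$ lies in a known finite class $\Psi$. Mean rewards and latent transitions are arbitrary functions of $(z_h(s),\mathbf a)$.

In Example 2, the assumption is needed only for the rules our algorithm produces. These are uniform mixtures of products of softmax rules over the spans of the opponents' classes.

In Example 1, the model itself may be too expensive to learn. Features that indicate one hidden joint action have $d=2$ and $\log|\Psi|=m\log A$, yet finding that action takes $\Omega(A^m)$ episodes.

**Regression Oracle.** Fix a player $i$, a layer $h$, an opponent rule $\sigma$, a continuation $\pi_{>h}$, and a roll-in with state distribution $\nu$ at layer $h$. The marginal payoff is
$$q(s,a)=\tfrac1H\mathbb E_{\mathbf a_{-i}\sim\sigma(s)}Q^\pi_{i,h}(s,a,\mathbf a_{-i}).$$
The routine $\mathrm{Fit}(n)$ runs $n$ episodes. Each episode rolls in, plays $a_i\sim\rho_{i,h}(s)$ against $\sigma(s)$, and continues with $\pi_{>h}$. Here $\rho_{i,h}$ is a fixed exploration rule. An offline oracle regresses player $i$'s return from layer $h$, divided by $H$, and outputs $\hat q:\mathcal S\times\mathcal A_i\to[0,1]$. Define
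$$\mathrm{SqErr}(s)=\max_a(\hat q-q)(s,a)^2.$$

**Assumption 1.** Let $T$ be the largest sample size used. There are $B,L\ge1$ such that every call the algorithm may make satisfies the following.

- For each $\delta'\in(0,1)$, we have $\mathbb E_{s\sim\nu,\,a\sim\rho_{i,h}(s)}(\hat q-q)^2\le L\log(e/\delta')/n$ with probability at least $1-\delta'$.
- For all $s$, we have $\mathrm{SqErr}(s)\le B\big(\mathbb E_{a\sim\rho_{i,h}(s)}(\hat q-q)^2+1/T\big)$.

Well-specified least squares satisfies the first condition, with $L$ of the order of the log covering number at scale $1/T$. The second condition asks for an F-design at each state (Agarwal et al., 2024; Qin and Zhang, 2026). Uniform exploration always gives $B=A$. Together the conditions imply
$$\Pr\Big[\nu(\mathrm{SqErr})>\frac{2BL\log(e/\delta')}{n}\Big]\le\delta',\qquad \mathbb E\,\nu(\mathrm{SqErr})\le\frac{3BL}{n}.\tag{2}$$

**Best-Response Oracle.** Against a fixed Markov policy, finding a player's best deviation is a single-agent problem. For CE, its state includes the recommendation. We assume a learner that returns an $\varepsilon$-optimal deviation with probability $1-\delta'$ from $N_{\rm br}$ episodes. Some such assumption is necessary, because a one-player game is an MDP.

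**Coverage between Distributions.** Let $\mathcal U_h\subseteq[0,1]^{\mathcal S}$ contain every function $\mathrm{SqErr}$ that can arise at layer $h$. Adapting the $\varepsilon$-SEC of Qin and Zhang to state distributions, define
$$\mathsf{SEC}(K,\xi)=\max_h\sup_{\pi^1,\dots,\pi^K}\sum_{k=1}^K\ \sup_{u\in\mathcal U_h}\frac{\lambda_h^{\pi^k}(u)}{\xi+\sum_{j\le k}\lambda_h^{\pi^j}(u)}.$$
We say that the game has *SEC dimension* $D$ if $\mathsf{SEC}(K,\xi)\le D\,\mathrm{polylog}(DK/\xi)$.

## 3 The R2E algorithm and its guarantees

R2E keeps a list of roll-in policies. It solves the game by backward induction on the states that this list reaches, and then searches for a profitable deviation. If one is found, it must visit poorly covered states, so it is added to the list.

> **Algorithm 1: R2E.** Let $\bar\pi^0$ be any Markov policy. For $k=1,\dots,K$:
>
> 1. Use as roll-in a uniformly random member of $\{\bar\pi^0,\dots,\bar\pi^{k-1}\}$.
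> 2. For $h=H,\dots,1$, compute $\pi_h^k$ with a stage solver, using this roll-in and the continuation $\pi^k_{>h}$.
> 3. For each player, call the best-response oracle against $\pi^k$. Estimate the gain of the returned deviation to within $\varepsilon$ by Monte Carlo.
> 4. Let $\hat G_k$ be the largest estimate, and let $\bar\pi^k$ be the corresponding deviated policy.
>
> Return the $\pi^k$ with the smallest $\hat G_k$.

**The Stage Solver.** We run a separate no-regret learner for each player at every state. These learners are implicit: their strategies at a state are recomputed from the stored regressors whenever that state is visited.

Fitting every round to accuracy $\varepsilon$ would cost order $\varepsilon^{-4}$ episodes in total. We draw the sample size at random and use a telescoping difference. The resulting estimate has the bias of a $T$-sample fit, at an expected cost of $O(\log T)$ samples.

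For a mixed strategy $x$, let $\varphi x$ denote the law of $\varphi(a)$ when $a\sim x$.

> **Algorithm 2: Hedge stage solver.** The parameters are $T=2^J$ with $J\ge2$, and $\eta>0$. For $t=1,\dots,T$:
>
> 1. At state $s$, player $i$ puts weights $y_t(\varphi)\propto\exp\big(\eta\sum_{\tau<t}\tilde r_{\tau,i}(s,\varphi)\big)$ on $\Phi_i$. Its strategy $x_{t,i}(s)$ is a fixed point of $x\mapsto\sum_\varphi y_t(\varphi)\,\varphi x$.
> 2. Each player $i$ draws a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$. With the remaining probability it sets $j=0$ and $\tilde q_{t,i}=0$.
> 3. If $j\ge1$, it computes $\hat q=\mathrm{Fit}(2^j)$ and $\hat q'=\mathrm{Fit}(2^{j-1})$ against the opponents' round-$t$ strategies, taking $\hat q'=0$ when $j=1$. It sets $\tilde q_{t,i}=2^j(\hat q-\hat q')$.
> 4. Set $\tilde r_{t,i}(s,\varphi)=\langle\varphi x_{t,i}(s)-x_{t,i}(s),\ \tilde q_{t,i}(s,\cdot)\rangle$.
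>
> Return $\pi_h(s)=\frac1T\sum_t\bigotimes_i x_{t,i}(s)$.

Set
$$\delta'=\frac{\delta}{6mHKT},\qquad \ell=\log\frac e{\delta'},\qquad \iota=\log(C|\Phi|)+2\ell,\qquad \eta=\frac1\ell\sqrt{\frac{H\iota}{TKBL}}.$$
Any known upper bound on $C$ may be used here.

**Theorem 1.** *Suppose Assumption 1 holds and $K\ge2H\max\{1,\mathsf{SEC}(K,T^{-2})\}$. With probability at least $1-\delta$, R2E with Algorithm 2 returns a Markov policy $\pi$ with*
$$\mathrm{Gap}(\pi)\le3\varepsilon+O\Big(\ell\sqrt{H^3KBL\,\iota/T}\Big).$$
*It uses $O(mHKT\ell+mKH^2\ell/\varepsilon^2)+mKN_{\rm br}$ episodes. In particular, if the SEC dimension is $D$, a gap of $4\varepsilon$ is reached within*
$$\tilde O\Big(\frac{mH^6D^2BL\log(2C|\Phi|)}{\varepsilon^2}+mHD\,N_{\rm br}\Big)$$
*episodes.*

The next two bounds include the cost of the best responses.

**Corollary 1 (Low-rank games).** *In Example 1, let $L=d+\log(|\Psi||\mathcal R|)$. With probability at least $1-\delta$, an $\varepsilon$-approximate Markov CCE can be learned from $\tilde O(mAd^2H^7L/\varepsilon^2)$ episodes. For Markov CE, $\tilde O(mA^2d^2H^7L/\varepsilon^2)$ episodes suffice.*

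Finding an $\varepsilon$-optimal arm among $A$ arms already takes $\Omega(A/\varepsilon^2)$ samples. The CCE bound is therefore tight in $A$ and $\varepsilon$, up to logarithms.

**Corollary 2 (Independent classes).** *In Example 2, with probability at least $1-\delta$, an $\varepsilon$-approximate Markov CCE can be learned from $\tilde O(m^3d^3d'H^6\log(|\mathcal S|A)/\varepsilon^2)$ episodes. For $d$-dimensional linear classes, this is $\tilde O(m^3d^4H^6\log(|\mathcal S|A)/\varepsilon^2)$.*

**Proof Idea of Theorem 1.** Fix a stage and a player, and let $\mathbb E_t$ condition on everything before round $t$. If the level in round $t$ is $j\ge2$, let $W_t$ be $4^j$ times the sum of the functions $\mathrm{SqErr}$ of that round's two fits. Otherwise let $W_t=0$. Put
$$\mathrm{Err}(s)=\frac1T\sum_t\big(W_t(s)+\mathbb E_tW_t(s)\big).$$

**Lemma 1 (Per-state bound).** *For every state $s$, with probability at least $1-|\Phi|e^{-\iota}$,*
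$$g_{i,h}(s)\le\frac{3\iota}{\eta T}+18\eta+5\eta\,\mathrm{Err}(s).$$

This holds even at states that the roll-in never reaches. Since the bound is linear in the squared errors, coverage can carry it over to the states that a deviation reaches.

**Lemma 2 (Transfer).** *Let $K$ be as in Theorem 1, and suppose all best responses and gain estimates are accurate. Suppose also that each iteration, layer and player has a function $u$ with the following properties.*

- *It is a nonnegative mixture of members of $\mathcal U_h$ with total weight at most $\omega$.*
- *Its mean under the current roll-in is at most $\beta$.*
- *We have $g_{i,h}\le\alpha+u$ outside a set whose mass is at most $1/T$ under every $\lambda_h^\pi$.*

*Then the output of R2E has gap at most $H^2(\alpha+1/T)+H(K\beta+\omega/T^2)+3\varepsilon$.*

Both lemmas are proved in Appendix B.

## 4 Stage Solvers with Few Regression Calls

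Algorithm 2 makes order $\varepsilon^{-2}$ regression calls. Running a cutting-plane method at each state needs far fewer. We use a form of the method of Papadimitriou and Roughgarden (2008) that accepts arbitrary answers. Let $N=mA$ for CCE and $N=mA^2$ for CE, and put $M=\lceil3N\log(2T)\rceil$.

**Lemma 3.** *There is a deterministic procedure that, in rounds $t=1,\dots,M$, proposes a profile of mixed strategies $x_t=(x_{t,i})_i$ and receives arbitrary vectors $v_{t,i}\in[0,1]^{\mathcal A_i}$. It then outputs a probability vector $w$ such that*
$$\sum_tw_t\langle\varphi x_{t,i}-x_{t,i},v_{t,i}\rangle\le1/T\qquad\text{for all }i\text{ and all }\varphi\in\Phi_i.$$

The *cutting-plane solver* runs this procedure at every state. In round $t$, each player calls $\mathrm{Fit}(T)$ once, and the copy at state $s$ receives the answers $\hat q_{t,i}(s,\cdot)$. The output is $\pi_h(s)=\sum_tw_t(s)\bigotimes_ix_{t,i}(s)$.

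**Theorem 2.** *Suppose Assumption 1 holds and the SEC dimension is $D$. With probability at least $1-\delta$, R2E with the cutting-plane solver reaches gap $4\varepsilon$ using $\tilde O(mNDH^2)$ regression calls and*
$$\tilde O\big(mN^2H^6D^2BL/\varepsilon^2+mHD\,N_{\rm br}\big)$$
*episodes. Neither bound depends on $C$.*

### 4.1 Block games: regression against state-independent opponents

Example 3 has a further obstacle. If the opponents' strategies vary freely with the observation, the marginal payoff can encode the entire latent table, and Assumption 1 fails for any polynomial $L$.

Against a *state-independent* profile $x$, however, the vector $q_x(s)$ of all players' marginal payoffs depends only on $z_h(s)$. Least squares over functions of $(z(s),a_i)$, with $z\in\Psi$, then satisfies Assumption 1 with $B=A$ and $L=\tilde O(ZA+\log|\Psi|)$. Let $F_x(s)$ be the estimate of $q_x(s)$ obtained from $m$ calls to $\mathrm{Fit}(T)$. Each profile is fitted once, and $F_x$ takes at most $Z^m$ values.

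We therefore keep only $Z$ copies of the procedure of Lemma 3, and let each state use the copy that suits it best. A *history* $\theta=(v_1,\dots,v_t)$ is a list of answers. It determines the profiles $x_1,x_2,\dots$ proposed so far. Its estimated misfit at $s$ is
$$\hat E_\theta(s)=\max_{\tau\le t}\|v_\tau-F_{x_\tau}(s)\|_\infty,$$
which is zero for the empty history.

> **Algorithm 3: Block stage solver.** Let $\Theta_0$ contain only the empty history. For $t=1,\dots,M$:
>
> 1. For each $\theta\in\Theta_{t-1}$, fit its next profile $x$, and extend $\theta$ by every value of $F_x$. Let $\Theta'$ be the set of all these extensions.
> 2. For nonempty $\Theta\subseteq\Theta'$, let $\Delta_\Theta(s)=\min_{\theta\in\Theta}\hat E_\theta(s)-\min_{\theta\in\Theta'}\hat E_\theta(s)$.
> 3. Draw $T$ fresh states from the roll-in. Among sets of size at most $Z$, let $\Theta_t$ minimize the empirical mean of $\Delta_\Theta^2$.
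>
> At state $s$, play the mixture that Lemma 3 assigns to a history $\theta(s)\in\arg\min_{\theta\in\Theta_M}\hat E_\theta(s)$.

**Theorem 3 (Block games).** *In Example 3, with probability at least $1-\delta$, R2E with Algorithm 3 learns an $\varepsilon$-approximate Markov CCE or CE from*
$$\tilde O\big(m^2N^4AZ^4H^7(ZA+\log|\Psi|)/\varepsilon^2\big)$$
*episodes, including the best responses.*

## 5 Conclusion

A per-state error bound, combined with a design built from best responses, breaks the curse of multiagents beyond linear function approximation. Our results concern episodes and oracle calls. The best-response learner cited in the examples is not computationally efficient, and Algorithm 3 prunes by exhaustive search. We do not claim optimal powers of $m$, $d$, $Z$ or $H$. Can data be reused across the iterations of R2E? Is there a computationally efficient stage solver for block games?

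## Appendix A. Additional Related Work

**Markov Games with Function Approximation.** The table lists the episodes needed for a Markov CCE without a simulator, omitting most logarithms.

| Setting | Earlier work | This paper |
|---|---|---|
| Low-rank, unknown features | polynomial in $A^m$ (Ni et al.) | $mAd^2H^7L/\varepsilon^2$ |
| Block games | polynomial in $A^m$ (Ni et al.) | $\mathrm{poly}(m,A,Z,H)\log\lvert\Psi\rvert/\varepsilon^2$ |
| Independent, eluder dimension | none known to us | $m^3d^3d'H^6\log\lvert\mathcal S\rvert/\varepsilon^2$ |
| Independent, linear | rate $\varepsilon^{-4}$ (Cui et al.); $m^2A^5d^4H^6/\varepsilon^2$ (Wang et al.); $m^4d^5H^6\log\lvert\mathcal S\rvert/\varepsilon^2$ (Dai et al.) | $m^3d^4H^6\log\lvert\mathcal S\rvert/\varepsilon^2$ |

Each paper in the last row assumes linearity against the opponent policies that its own algorithm generates, so the assumptions are not identical. Ours is needed for log-linear opponents. Fan et al. (2024) obtain sharper linear bounds with a simulator. Foster et al. (2023) relate multi-agent to single-agent complexity for convex model classes, whereas the classes in Examples 1 and 3 are not convex.

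**Exploration.** Backward induction over a growing set of roll-ins appears in Daskalakis et al. (2023), and as policy replay in Cui et al. (2023) and Wang et al. (2023). Jin et al. (2022) use best responses to drive exploration in zero-sum games. The SEC originates with Xie et al. (2023). The version whose denominator includes the current distribution, and its use as a potential for building designs, follow Qin and Zhang (2026).

**Stage Solvers.** Neu and Olkhovskaya (2020) analyze exponential weights context by context in linear bandits. The fixed-point step is from Blum and Mansour (2007) and Gordon et al. (2008). Randomized telescoping is a multilevel Monte Carlo device (Rhee and Glynn, 2015), which Asi et al. (2021) used to debias optimization routines.

## Appendix B. Proofs for Section 3 Part 1: Analysis of R2E

### B.1 Proof of Lemma 1

Fix the state and the player, and drop them from the notation. Norms are sup norms over actions. Let $q_t$ be the true marginal payoff in round $t$, and define
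$$r_t(\varphi)=\langle\varphi x_t-x_t,q_t\rangle,\qquad \bar r_t(\varphi)=\mathbb E_t\tilde r_t(\varphi).$$
Then $Tg=\max_\varphi\sum_tr_t(\varphi)$. By construction,
$$|\tilde r_t(\varphi)|\le2\|\tilde q_t\|,\qquad\|\tilde q_t\|^2\le4+2W_t.\tag{3}$$

*Estimated gains.* The fixed-point condition gives $\sum_\varphi y_t(\varphi)\tilde r_t(\varphi)=0$. The values $\tilde r_t(\varphi)$ lie in an interval of length $2\|\tilde q_t\|$. By Hoeffding's lemma, the potential $\log\sum_\varphi\exp(\eta\sum_{\tau\le t}\tilde r_\tau(\varphi))$ grows by at most $\eta^2\|\tilde q_t\|^2/2$ in round $t$. Hence, for every $\varphi$,
$$\sum_t\tilde r_t(\varphi)\le\frac{\log|\Phi|}\eta+\frac\eta2\sum_t\|\tilde q_t\|^2.\tag{4}$$

*Fluctuations.* As in Bercu and Touati (2008), we use $e^{x-x^2/2}\le1+x+x^2/2$, which holds for all real $x$. Taking $x=-\eta\tilde r_t(\varphi)$ gives
$$\mathbb E_t\exp\Big(\eta(\bar r_t-\tilde r_t)-\tfrac{\eta^2}2\big(\tilde r_t^2+\mathbb E_t\tilde r_t^2\big)\Big)\le1.$$
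Apply Markov's inequality to the product over $t$, and take a union bound over $\varphi$. With probability at least $1-|\Phi|e^{-\iota}$, every $\varphi$ satisfies
$$\sum_t(\bar r_t-\tilde r_t)(\varphi)\le\frac\iota\eta+2\eta\sum_t\big(\|\tilde q_t\|^2+\mathbb E_t\|\tilde q_t\|^2\big).\tag{5}$$

*Bias.* Let $\hat q^{(J)}$ denote the output of $\mathrm{Fit}(T)$ in round $t$. The sum over levels telescopes, so $\mathbb E_t\tilde q_t=\mathbb E_t\hat q^{(J)}$. Level $J$ alone contributes at least $T\,\mathbb E_t\|\hat q^{(J)}-q_t\|^2$ to $\mathbb E_tW_t$. By AM–GM,
$$(r_t-\bar r_t)(\varphi)\le2\,\mathbb E_t\|\hat q^{(J)}-q_t\|\le\frac1{\eta T}+\eta\,\mathbb E_tW_t.\tag{6}$$

Sum (6) over $t$, add (4) and (5), and apply (3). Since $\iota\ge\max\{1,\log|\Phi|\}$,
$$Tg\le\frac{3\iota}\eta+18\eta T+5\eta\sum_t(W_t+\mathbb E_tW_t).\qquad\square$$

### B.2 Proof of Lemma 2

Let $G_k$ be the true gain of the deviation selected in iteration $k$. Accuracy of the responses and estimates gives $\mathrm{Gap}(\pi^k)\le\hat G_k+2\varepsilon$ and $\hat G_k\le G_k+\varepsilon$. The output therefore has gap at most $\min_kG_k+3\varepsilon$.

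Write $\lambda_{k,h}=\lambda_h^{\bar\pi^k}$ and
$$c_{k,h}=\sup_{v\in\mathcal U_h}\frac{\lambda_{k,h}(v)}{T^{-2}+\sum_{j=1}^k\lambda_{j,h}(v)}.$$
By the choice of $K$, we have $\sum_{k,h}c_{k,h}\le K/2$. Fix an iteration $k$ with $\sum_hc_{k,h}\le1/2$.

Let $u_h$ be the function in the hypothesis for the player selected in that iteration. The inequality defining $c_{k,h}$ passes to nonnegative mixtures. The roll-in also gives $\sum_{j<k}\lambda_{j,h}(u_h)\le K\beta$. Thus
$$\lambda_{k,h}(u_h)\le c_{k,h}\big(\omega/T^2+K\beta+\lambda_{k,h}(u_h)\big).$$
Since $c_{k,h}\le1/2$, this implies $\lambda_{k,h}(u_h)\le2c_{k,h}(\omega/T^2+K\beta)$. Summing over $h$ and using (1), with $g_{i,h}\le1$ on the exceptional sets, we obtain
$$G_k\le H^2(\alpha+1/T)+H(\omega/T^2+K\beta).\qquad\square$$

### B.3 Proof of Theorem 1

**Favorable Event.** Each of the following statements fails with conditional probability at most $\delta'$. There are at most $6mHKT$ of them in total.

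1. Each call $\mathrm{Fit}(n)$ has $\nu(\mathrm{SqErr})\le2BL\ell/n$. This is (2).

2. Each best response and each gain estimate is accurate. An estimate needs $O(H^2\ell/\varepsilon^2)$ episodes.

3. For each stage and player, $\sum_t2^{j_t}\mathbf 1\{j_t\ge1\}\le4T\ell$. Indeed, the summands divided by $T$ are independent, lie in $[0,1]$, and have total mean $J$. Their sum exceeds $2J+\ell$ with probability at most $e^{(e-1)J-2J-\ell}\le\delta'$, and $J\le1.5\ell$.

4. For each stage, the set $X$ of states at which Lemma 1 fails for some player satisfies $\sum_{s\in X}\max_\pi\lambda_h^\pi(s)\le1/T$. The expectation of this sum is at most $Cm|\Phi|e^{-\iota}\le\delta'/T$, so Markov's inequality applies.

Statement 4 covers all policies at once. This is needed because the deviation is chosen after the stage has been solved.

**Concluding the Analysis.** On this event, $\nu(W_t)\le6BL\ell\,2^{j_t}\mathbf 1\{j_t\ge1\}$. By (2), $\nu(\mathbb E_tW_t)\le9BLJ$. Hence $\nu(\mathrm{Err})\le38BL\ell^2$.

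The function $\mathrm{Err}$ is a nonnegative mixture of members of $\mathcal U_h$, with total weight at most $2T^2+4T\le3T^2$. Apply Lemma 2 with $u=5\eta\,\mathrm{Err}$ and
$$\alpha=\frac{3\iota}{\eta T}+18\eta,\qquad\beta=190\,\eta BL\ell^2,\qquad\omega=15\eta T^2.$$
Since $K\ge H$, the gap is at most
$$3\varepsilon+O\Big(\frac{H^2\iota}{\eta T}+\eta HKBL\ell^2+\frac{H^2}T\Big).$$
Substituting $\eta$ gives the stated bound.

By statement 3, each player uses at most $6T\ell$ episodes per stage, which gives the episode count. For the last claim, take $K=\tilde O(HD)$ and $T=\tilde O(H^3KBL\iota/\varepsilon^2)$. $\square$

## Appendix C. Proofs for Section 3 Part 2: The Running Examples

### C.1 Bounding the SEC

Qin and Zhang bound their SEC by the eluder dimension for point masses and squared errors. We need general distributions, and also first powers. The bucketing argument is that of Russo and Van Roy (2013).

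**Lemma 4.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions on a finite set. Let $p\in\{1,2\}$ and $\xi\in(0,1)$. For any distributions $\lambda_1,\dots,\lambda_K$ and any $e_1,\dots,e_K\in\mathcal G-\mathcal G$,*
$$\sum_k\frac{\lambda_k(|e_k|^p)}{\xi+\sum_{j\le k}\lambda_j(|e_k|^p)}\le1+4\,\mathrm{Edim}(\mathcal G,\xi/K)\,\lceil\log_2(K/\xi)\rceil\log(1+K/\xi).$$

*Proof.* By continuity, we may assume that all masses are multiples of $1/n$. List the $n$ atoms of $\lambda_1$, then those of $\lambda_2$, and so on, as $z_1,\dots,z_{Kn}$. Let $f_t=|e_k|$ when $z_t$ comes from $\lambda_k$. Dropping later atoms from each denominator bounds the sum by
$$\sum_t\frac{f_t(z_t)^p}{n\xi+\sum_{\tau\le t}f_t(z_\tau)^p}.$$

The terms with $f_t(z_t)\le\xi/K$ contribute at most 1 in total. Split the others into at most $\lceil\log_2(K/\xi)\rceil$ groups, on each of which $f_t(z_t)\in(\theta,2\theta]$ for some $\theta\in[\xi/K,1)$.

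Process a group in order. Place $z_t$ in the first bucket whose current points satisfy $\sum_zf_t(z)^2\le\theta^2$. Each bucket is then a $\theta$-independent sequence, so it holds at most $\mathrm{Edim}(\mathcal G,\xi/K)$ points.

Suppose $z_t$ enters bucket $b$. Each earlier bucket, and $z_t$ itself, contributes at least $\theta^p$ to the denominator. The term is therefore at most
$$\frac{4\theta^p}{n\xi+b\theta^p}\le\frac4{n\xi+b}.$$
Finally, $\sum_{b=1}^{Kn}(n\xi+b)^{-1}\le\log(1+K/\xi)$. $\square$

**Examples 1 and 3.** In Example 1, the distributions $\lambda_h^\pi$ span a space of dimension at most $d$. Take $\mathcal U_h=[0,1]^{\mathcal S}$. The functions $\pi\mapsto\lambda_h^\pi(u)$ are bounded, include zero, and lie in a $d$-dimensional linear space. Their eluder dimension at scale $\alpha$ is thus $O(d\log(2d/\alpha))$. Lemma 4, applied with $p=1$ to point masses on policies, gives $D=d$.

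Now choose policies $\pi_1,\dots,\pi_r$, with $r\le d$, whose state distributions form a basis of maximal volume. By Cramer's rule, every $\lambda_h^\pi$ has coefficients in $[-1,1]$ in this basis. Hence $\lambda_h^\pi\le\sum_l\lambda_h^{\pi_l}$, and $C\le d$.

The same arguments apply to Example 3 with $Z$ in place of $d$.

**Example 2.** Take $\mathcal U_h$ to consist of the functions $\max_ae(s,a)^2$, over all players $i$ and all $e\in\mathcal F_{i,h}-\mathcal F_{i,h}$. Fix a player and witnesses $e_k$.

Extend the $k$-th state distribution to state–action pairs by playing $\arg\max_a|e_k(s,a)|$. Passing to these extensions preserves the numerators and can only decrease the denominators. Lemma 4 with $p=2$, summed over the players, gives $D=md$.

To construct $\rho_{i,h}(s)$, keep selecting actions $a_k$ as long as some difference $e_k$ satisfies
$$e_k(s,a_k)^2>1/T+\sum_{j<k}e_k(s,a_j)^2.$$
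Each selection adds more than $1/2$ to the sum in Lemma 4, so the process stops after $\tilde O(d)$ steps. The uniform distribution on the selected actions gives $B=\tilde O(d)$. If no action is selected, any distribution works.

### C.2 Best responses and proofs of the corollaries

We use two guarantees of Jin et al. (2021a). Consider an MDP with total reward in $[0,1]$, and a class $\mathcal F_1\times\dots\times\mathcal F_H$ that contains $Q^*$ and is closed under Bellman backups. Let $\mathcal N$ be its sup-norm covering number at an inverse polynomial scale. With constant probability:

- GOLF finds an $\varepsilon$-optimal deterministic policy from $\tilde O(H^2d\log\mathcal N/\varepsilon^2)$ episodes if each $\mathcal F_h$ has eluder dimension $\tilde O(d)$.
- V-type GOLF does so from $\tilde O(H^3dA\log\mathcal N/\varepsilon^2)$ episodes if the V-type Bellman rank is at most $d$.

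Their analysis allows bounded random rewards. Repetition and Monte Carlo selection raise the confidence at logarithmic cost. Rescaling our rewards costs a factor $H^2$, and $\log\mathcal N$ is at most $H$ times the per-layer entropy. A dummy first layer handles the random initial recommendation in the CE case.

*Proof of Corollary 1.* Every $Q_{i,h}^\pi/H$ has the form $(r+\langle\psi,w\rangle)/H$, where $r\in\mathcal R$, $\psi\in\Psi$ and $0\le\langle\psi,w\rangle\le H-h$. This class has entropy $\tilde O(L)$. Averaging it over a known opponent rule does not increase its covering number. Least squares with uniform exploration therefore satisfies Assumption 1 with $B=A$.

For the best response, use the same averaged class, conditioning on the recommendation in the CE case. It is closed under the backups of the induced MDP. The state distributions of that MDP span at most $d$ dimensions, so its V-type Bellman rank is at most $d$. Hence $N_{\rm br}=\tilde O(H^6dAL/\varepsilon^2)$.

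Apply Theorem 1 with $D=d$ and $C\le d$. We have $\log|\Phi|\le\log A$ for CCE and $\log|\Phi|\le A\log A$ for CE. $\square$

*Proof of Corollary 2.* The class $\mathcal F_{i,h}$ contains every marginal payoff that is queried, and it is closed under the backups of the induced MDP. Thus $L=\tilde O(d')$ and $N_{\rm br}=\tilde O(H^5dd'/\varepsilon^2)$. Apply Theorem 1 with $D=md$, $B=\tilde O(d)$ and $C\le|\mathcal S|$. $\square$

## Appendix D. Proofs for Section 4

### D.1 Proof of Lemma 3

Represent each pair $(i,\varphi)$ by a vector $p_{i,\varphi}\in\bigoplus_j\mathbb R^{\mathcal A_j\times\mathcal A_j}$. Its $i$-th block has entries $\mathbf 1\{\varphi(a)=b\}-\mathbf 1\{a=b\}$, and its other blocks vanish. Let $Y_1$ be the convex hull of these vectors. Its dimension is at most $N$, and we measure volumes in its affine hull.

In round $t$, write the centroid $y_t$ of $Y_t$ as a convex combination of the $p_{i,\varphi}$. Let $x_{t,i}$ be a fixed point of player $i$'s normalized mixture of maps. If that player has weight zero, choose $x_{t,i}$ arbitrarily.

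On receiving $v_t$, set $z_t=\bigoplus_ix_{t,i}v_{t,i}^\top$. Then
$$\langle p_{i,\varphi},z_t\rangle=\langle\varphi x_{t,i}-x_{t,i},v_{t,i}\rangle\in[-1,1],\qquad\langle y_t,z_t\rangle=0.$$
Let $Y_{t+1}=\{y\in Y_t:\langle y,z_t\rangle\ge0\}$. After $M$ rounds, output the $w$ that minimizes $\max_{y\in Y_1}\sum_tw_t\langle y,z_t\rangle$.

Suppose this minimum exceeds $1/T$. By the minimax theorem, some $y^*\in Y_1$ has $\langle y^*,z_t\rangle>1/T$ for all $t$. Every cut is then a proper cut through a centroid. Such a cut keeps at most a $1-1/e$ fraction of the volume (Grünbaum, 1960).

On the other hand, $Y_{M+1}$ contains $(1-\frac1{2T})y^*+\frac1{2T}Y_1$. Therefore $(2T)^{-N}\le(1-1/e)^M$, which contradicts the choice of $M$. $\square$

### D.2 Proof of Theorem 2

In this proof and the next, let $\delta'$ be $\delta$ divided by the number of fits, best responses, estimates and pruning steps. Let $\ell=\log(e/\delta')$.

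Replacing the fitted payoffs in Lemma 3 by the true ones gives, for every state and every $\gamma>0$,
$$g_{i,h}(s)\le\frac1T+2\max_t\sqrt{\mathrm{SqErr}_{t,i}(s)}\le\frac1T+\frac1\gamma+\gamma\sum_{t=1}^M\mathrm{SqErr}_{t,i}(s).$$
By (2), Lemma 2 applies with $\alpha=1/T+1/\gamma$, $\omega=\gamma M$ and $\beta=2\gamma MBL\ell/T$. Optimizing $\gamma$ bounds the gap by
$$3\varepsilon+O\Big(\sqrt{H^3KMBL\ell/T}\Big).$$
Take $K=\tilde O(HD)$ and $T=\tilde O(H^3KNBL/\varepsilon^2)$. The solver makes $mHKM$ fits in total, each using $T$ episodes. $\square$

### D.3 Proof of Theorem 3

Fix a stage with roll-in distribution $\nu$. Let $\Xi(s)$ be the maximum of $\|F_x(s)-q_x(s)\|_\infty$ over the fitted profiles, of which there are at most $MZ$. By (2),
$$\nu(\Xi^2)\le\kappa:=2mMZAL\ell/T,$$
where we take $L\ge Z$.

Define the true misfit $E_\theta$ in the same way as $\hat E_\theta$, with $q_x$ in place of $F_x$. Then $|E_\theta-\hat E_\theta|\le\Xi$, and $E_\theta(s)$ depends only on the latent state of $s$.

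*Extension adds no misfit.* At state $s$, extending a history by the value $F_x(s)$ leaves its estimated misfit unchanged. Hence $\min_{\Theta'}\hat E_\theta(s)=\min_{\Theta_{t-1}}\hat E_\theta(s)$. Summing over the rounds gives
$$\hat E_{\theta(s)}(s)=\sum_{t=1}^M\Delta_{\Theta_t}(s).\tag{7}$$

*Pruning adds little misfit.* For each latent state, choose a history in $\Theta'$ with the least true misfit there. These histories form a set $\Theta^\circ$ of size at most $Z$, and $\Delta_{\Theta^\circ}\le2\Xi$ at every state.

There are at most $Z^{(m+1)Z}$ candidate sets, and they are fixed before the fresh states are drawn. Each $\Delta_\Theta^2$ takes values in $[0,1]$. By the multiplicative Chernoff bound, with probability at least $1-\delta'$, every candidate has empirical and true means within a factor of 2, up to an additive $O((mZ\log Z+\ell)/T)$. Comparing $\Theta_t$ with $\Theta^\circ$ gives $\nu(\Delta_{\Theta_t}^2)\lesssim\kappa$.

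*Transfer.* Let $E(s)=E_{\theta(s)}(s)\in[0,1]$. By (7) and the triangle inequality in $L^2(\nu)$, we have $\nu(E^2)\lesssim M^2\kappa$. Lemma 3 gives, at every state,
$$g_{i,h}(s)\le\frac1T+2E(s)\le\frac1T+\frac1\gamma+\gamma E(s)^2.$$
Here $\mathcal U_h=[0,1]^{\mathcal S}$ contains $E^2$, and $D=Z$ by Appendix C.1. Lemma 2, with $\gamma$ optimized, bounds the gap by
$$3\varepsilon+O\Big(\sqrt{H^3KM^3mZAL\ell/T}\Big).$$
Take $K=\tilde O(HZ)$ and $T=\tilde O(mN^3AZ^2H^4L/\varepsilon^2)$. The stage solvers then use
$$O(KH\cdot MZmT)=\tilde O(m^2N^4AZ^4H^6L/\varepsilon^2)$$
episodes.

*Best responses.* The policy at each layer depends on $s$ only through the known index $\theta(s)$, which takes at most $Z$ values. Every backup in the induced MDP is therefore a function of $z_h(s)$, $\theta(s)$, the recommendation and the action. These functions have entropy $\tilde O(Z^2A^2+\log|\Psi|)$, and the V-type Bellman rank is at most $Z$.

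By Appendix C.2, the $mK$ best responses cost
$$\tilde O\big(mH^7Z^2A(Z^2A^2+\log|\Psi|)/\varepsilon^2\big)$$
episodes. Both costs are within the stated bound. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. $\square$
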